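# Sharp Lower Bounds on the Number of Linear Solves in Deterministic Splitting, Interior-Point and Reweighting Methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study deterministic methods that reach an unknown linear monotone operator $A$ on $\mathbb R^n$ only by solving systems $(J+A)x\ni b$. The positive definite matrix $J$ and the vector $b$ may be chosen adaptively, and all other computation is free. For complementarity problems with a symmetric positive definite matrix of condition number at most $\kappa$, we prove that, as $n\to\infty$, no such method beats the worst-case relative error of Peaceman–Rachford splitting with one scalar stepsize by more than a single solve. For linear feasibility with a constant margin, we prove that $\Theta(\sqrt n)$ solves are necessary and sufficient, so the square root in the interior-point bound is optimal in this model. For constant-factor $\ell_p$ regression with diagonal weights, we prove the lower bound $\Omega(n^{|p-2|/(2p+|p-2|)})$, whose exponent matches the known algorithms. Randomized methods and methods that read the entries of $A$ are not covered.

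**Keywords:** Monotone inclusions · Generalized resolvent · Splitting method · Interior-point method · Oracle complexity

**Mathematics Subject Classification (2020)** 47H05 · 65K15 · 90C51 · 90C60

## 1 Introduction

Much recent work tries to speed up splitting methods by adding inertia or by replacing the stepsize with a matrix; see Giselsson and Boyd (2017), Dong and Zhu (2022) and Zhang et al. (2026). The starting point is the scalar scheme of Lions and Mercier (1979).

For the inclusion $0\in C(x)+A(x)+B(x)$, Dong and Zhu (2022) combine both devices:

$$
\begin{aligned}
&\hat z^k=z^k+t_k(z^k-z^{k-1}),\qquad (J+A)(x^k)\ni J\hat z^k,\\
&(J+B)(y^k)\ni 2Jx^k-J\hat z^k-C(x^k),\\
&z^{k+1}=\hat z^k-\gamma_kM^{-1}J(x^k-y^k).
\end{aligned}\tag{1}
$$

Here $J$ and $M$ are strongly monotone linear operators. Their first experiment takes both to be scalar and solves a linear complementarity problem, which we write as

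$$x\ge0,\qquad w:=Ax+q\ge0,\qquad \langle x,w\rangle=0.\tag{2}$$

How much could be gained on (2) by the best possible adaptive choice of $J$, $M$, $t_k$ and $\gamma_k$? Lower bounds for first-order methods do not answer this. Once the support of the solution is known, one solve with a suitable diagonal $J$ gives the solution to any accuracy. Moreover, the steps of interior-point and semismooth Newton methods are themselves solves with $J+A$. An answer must therefore apply to those methods too.

We answer the question for all deterministic methods that learn about $A$ only through such solves.

- **Complementarity (Theorem 4.1).** Let $A$ be symmetric positive definite with condition number at most $\kappa$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. After $k$ solves, the worst-case relative error is at least $\rho^{k+1}-\varepsilon$, once $n$ exceeds a constant times $\kappa\varepsilon^{-2}\ln^2(4/\varepsilon)$. Peaceman–Rachford splitting without inertia attains $\rho^k$ for the primal-dual variable. Relative error $1/2$ requires $\Omega(\min\{\sqrt\kappa,\sqrt n\})$ solves.
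- **Linear programming (Theorem 4.2).** Suppose that either a subspace or its orthogonal complement contains a vector with mean $1$ and all entries at least $1/2$. Deciding which takes more than $\sqrt n/300$ solves, and $\lceil4\sqrt n\rceil$ suffice.
- **Regression (Theorem 6.1).** With diagonal $J$, constant-factor $\ell_p$ regression needs $\Omega(n^{|p-2|/(2p+|p-2|)})$ solves. For $p=1$ and $p=\infty$ this is $\Omega(n^{1/3})$.

In the first two results $J$ may be dense and nonsymmetric.

Sect. 2 fixes the model and proves two auxiliary lemmas. Sect. 3 describes how to build a hard operator against a given method. Sect. 4 treats complementarity and linear programming, and Sect. 5 relates these results to earlier ones. Sect. 6 applies the construction to regression, and Sect. 7 concludes.

## 2 Preliminary Results

This section introduces the model and the tools needed later.

The norm $\|\cdot\|$ is Euclidean, $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_N$ is the indicator vector of an index set $N$. Inequalities, absolute values and the product $x\circ y$ are componentwise. We write $P_V$ for the orthogonal projection onto a subspace $V$.

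**Definition 1** For $\kappa>1$, let $\mathcal S_\kappa$ be the set of symmetric $n\times n$ matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $\mathcal N$ be the set of normal cones $N_V$ of subspaces $V\subseteq\mathbb R^n$. Thus $a\in N_V(x)$ means that $x\in V$ and $a\in V^\perp$.

Up to a scalar factor, $\mathcal S_\kappa$ contains every symmetric positive definite matrix of condition number at most $\kappa$.

**Definition 2** A *query* to $A$ consists of a vector $b$ and a matrix $J$ with $J+J^T\succ0$. Its answer is the pair $(x,a)$ with

$$a\in A(x),\qquad Jx+a=b.\tag{3}$$

For $A\in\mathcal S_\kappa$ we also allow $J+J^T\succeq0$, as well as the product query whose answer is $(b,Ab)$.

For $A=N_V$ and symmetric $J$, the vector $x$ in (3) minimizes $\frac12\langle x,Jx\rangle-\langle b,x\rangle$ over $V$. Such a query is a weighted least-squares solve.

**Definition 3** A *deterministic $k$-query method* makes at most $k$ queries and then returns an output. Each query, and the output, is an arbitrary function of the earlier answers and of all problem data other than $A$.

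In particular, inertial steps, products with $M^{-1}$ and generalized resolvents of the known operator $B$ cost nothing. If the matrix in (2) is shared proportionally between the forward and backward steps of (1), one iteration uses at most two queries.

Define the reflection $R$ of $A$ by $R=(I-A)(I+A)^{-1}$ for $A\in\mathcal S_\kappa$, and by $R=2P_V-I$ for $A=N_V$. In both cases

$$a\in A(x)\iff x-a=R(x+a).\tag{4}$$

The class $\mathcal S_\kappa$ corresponds to the symmetric matrices $R$ with $\|R\|\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Lemma 2.1** *Each query determines a matrix $D$ and a vector $v$, independent of $A$, such that its answer is $\big(\frac12(u+Ru),\frac12(u-Ru)\big)$, where $u$ is the unique solution of*

$$u=DRu+v.\tag{5}$$

*We have $\|D\|\le1$, with strict inequality if $J+J^T\succ0$. If $J$ is diagonal, so is $D$.*

*Proof* Put $u=x+a$. By (4), relation (3) becomes (5) with $D=(I+J)^{-1}(I-J)$ and $v=2(I+J)^{-1}b$. The two factors of $D$ commute, so the norm bounds follow from

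$$\|(I-J)y\|^2=\|(I+J)y\|^2-4\langle y,Jy\rangle.$$

A product query gives $D=-I$ and $v=2b$. In every permitted case $\|D\|\|R\|<1$, so (5) has exactly one solution. ∎

The next lemma finds a vector close to a coordinate vector in any subspace of small codimension. Its proof uses the leverage-score reweighting idea of Cohen et al. (2015).

**Lemma 2.2** *Let $S\subseteq\{1,\dots,n\}$, an integer $m\ge1$ and $\eta>0$ satisfy $\eta(|S|-m)\ge m$. Given at most $m$ vectors, there is a unit vector $\sigma$, supported in $S$ and orthogonal to all of them, of the form*

$$\sigma=\lambda e_i+h,\qquad i\in S,\quad 0\le\lambda\le1,\quad \|h\|_\infty\le\eta,\quad\|h\|^2\le\eta.\tag{6}$$

*Proof* Work in $\mathbb R^S$. Let $G$ have the restrictions of the given vectors as its columns, and denote its rows by $a_j^T$. Put $\beta=m/|S|<1$, so that $\beta/(1-\beta)\le\eta$. For $\delta>0$ and $\omega\in[0,1]^S$ define

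$$\Omega=\operatorname{diag}(\omega),\qquad \Sigma=\delta I+G^T\Omega G,\qquad \Pi=\Omega^{1/2}G\Sigma^{-1}G^T\Omega^{1/2}.$$

Then $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi<m$.

The set of $\omega$ for which all $\Pi_{jj}\le\beta$ is compact and contains $0$. Choose $\omega$ in it with $\sum_j\omega_j$ maximal. By the trace bound, some $i$ has $\Pi_{ii}<\beta$. Increasing $\omega_i$ does not increase $\Pi_{jj}=\omega_ja_j^T\Sigma^{-1}a_j$ for $j\ne i$. Maximality therefore forces $\omega_i=1$.

Put $y=\Omega^{1/2}(e_i-\Pi e_i)$. Then $y_i=1-\Pi_{ii}\ge1-\beta$, and

$$|y_j|\le\sqrt{\Pi_{ii}\Pi_{jj}}\le\beta\quad(j\ne i),\qquad \sum_{j\ne i}y_j^2\le(\Pi^2)_{ii}-\Pi_{ii}^2\le\Pi_{ii}(1-\Pi_{ii}).$$

Since $\|y\|\ge y_i$, the vector $\sigma=y/\|y\|$ has the form (6). Furthermore $G^Ty=\delta\Sigma^{-1}a_i$, so $\|G^Ty\|^2\le\delta\Pi_{ii}\le\delta$. Now let $\delta\to0$ along a sequence on which $i$ is constant and $\sigma$ converges. ∎

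## 3 Method

We now build the operator while the method is running, in the manner of the resisting oracles of Nemirovski and Yudin (1983).

Set

$$(\rho,r)=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\,0\Big)\ \text{ for }\mathcal S_\kappa,\qquad(\rho,r)=(1,-1)\ \text{ for }\mathcal N.$$

For orthonormal vectors $f_0,g_1,f_1,g_2,\dots$ define

$$R_t=rI+\sum_{j=1}^t\Big[\rho\,(f_{j-1}g_j^T+g_jf_{j-1}^T)-r\,(f_{j-1}f_{j-1}^T+g_jg_j^T)\Big].\tag{7}$$

For $j\le t$, this symmetric matrix maps $f_{j-1}$ to $\rho g_j$ and $g_j$ to $\rho f_{j-1}$. It equals $rI$ on the orthogonal complement of these vectors. Hence it is the reflection of an operator in the class under consideration.

---

**Algorithm 3.1**

**Step 0.** Take a deterministic method, a number of rounds $T$ and a unit vector $f_0$. Set $t:=1$.

**Step 1.** Receive the next query, in the form $(D_t,v_t)$ of Lemma 2.1. Put $H_t=(I-rD_t)^{-1}$ and $K_t=H_tD_t$, and form the list of $5t-2$ vectors

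$$\mathcal L_t=\{H_tv_t\}\cup\{f_j,K_tf_j:0\le j<t\}\cup\{g_j,K_tg_j,u_j:1\le j<t\}.$$

**Step 2.** Choose orthonormal vectors $s_t,s_t'$, orthogonal to $\mathcal L_t$, such that

$$\langle s_t+s_t',\,K_t(s_t-s_t')\rangle=0.\tag{8}$$

Put $f_t=(s_t+s_t')/\sqrt2$ and $g_t=(s_t-s_t')/\sqrt2$.

**Step 3.** Solve $u_t=D_tR_tu_t+v_t$ and give the answer determined by $u_t$ and $R_tu_t$. If $t<T$, set $t:=t+1$ and return to Step 1.

---

The choices in Step 2 will be specified in Sects. 4 and 6. Condition (8) expresses that the current metric cannot tell $s_t$ from $s_t'$. As a result, a solve reveals only one new link of the chain (7).

**Lemma 3.1** *Each $u_t$ is orthogonal to $f_t$ and to all $f_j,g_j$ with $j>t$. The answers given by Algorithm 3.1 are the true answers for $R_T$. They are also the true answers for every reflection $R$ in the class that agrees with $R_T$ on $u_1,\dots,u_T$.*

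*Proof* Step 3 gives

$$u_t=H_tv_t+K_t(R_t-rI)u_t.$$

The range of $R_t-rI$ lies in the span of $f_0,\dots,f_{t-1},g_1,\dots,g_t$. By the definition of $\mathcal L_t$ and by (8), the vector $f_t$ is orthogonal to $H_tv_t$ and to the images of all these vectors under $K_t$. Thus $u_t\perp f_t$. For $j>t$ we have $u_t\in\mathcal L_j$, so $u_t\perp f_j,g_j$.

It follows from (7) that $R_Tu_t=R_tu_t$. The remaining assertions follow by induction on $t$ from the uniqueness in Lemma 2.1, because the method is deterministic. ∎

**Lemma 3.2** *For the class $\mathcal N$, put*

$$V_0=\operatorname{span}\{f_{t-1}+g_t:1\le t\le T\},\qquad V_1=V_0\oplus\mathbb Rf_T.$$

*The method receives the same first $T$ answers on $N_{V_0}$ and on $N_{V_1}$, and*

$$\pi:=f_0+\sqrt2\sum_{t=1}^Ts_t\in V_1,\qquad \pi':=f_0+\sqrt2\sum_{t=1}^Ts_t'\in V_0^\perp.\tag{9}$$

*Proof* The two reflections are $R_T$ and $R_T+2f_Tf_T^T$. They agree on every $u_t$ by Lemma 3.1. Moreover,

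$$\pi=\sum_{t=1}^T(f_{t-1}+g_t)+f_T,\qquad \pi'=\sum_{t=1}^T(f_{t-1}-g_t)+f_T,$$

which gives (9). ∎

## 4 Complexity bounds

We first show that Step 2 can keep weighted sums of the $s_t$, and of the $s_t'$, almost nonnegative. A direct use of Lemma 2.2 gives an error of order $T/n$ per round. The point is that the error after all $T$ rounds can be kept to that same order. To achieve this we freeze coordinates that have drifted too far, an idea from discrepancy theory (Beck and Fiala 1981; Lovett and Meka 2015).

**Lemma 4.1** *Let $n\ge40T$, let $N$ be an index set with $|N|\ge n-2$, and let $c_1,\dots,c_T\in[0,1]$. Step 2 can be carried out so that all $s_t,s_t'$ are supported in $N$, are orthogonal to $\mathbf 1_N$, and satisfy*

$$\sum_{t=1}^Tc_ts_t\ge-\nu\mathbf 1_N,\qquad\sum_{t=1}^Tc_ts_t'\ge-\nu\mathbf 1_N,\qquad\nu:=\frac{100T}{n}.\tag{10}$$

*Proof* Put $\eta=40T/n\le1$. Starting from $y_0=y_0'=0$, we maintain vectors $y_t,y_t'$ supported in $N$ such that

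$$\sum_{j\le t}c_js_j\ge y_t,\qquad\|y_t\|_\infty\le\tfrac52\eta,\qquad\|y_t\|^2\le5\eta t,\tag{11}$$

and likewise with primes. At $t=T$ this gives (10).

In round $t$, let $S$ consist of the indices in $N$ at which both $|y_{t-1}|$ and $|y_{t-1}'|$ are at most $\eta$. By (11),

$$|S|\ge n-2-10T/\eta=3n/4-2.$$

With $m=12T$ we obtain $\eta(|S|-m)\ge30T-2-12T\ge m$.

Apply Lemma 2.2 three times to obtain $\sigma^1,\sigma^2,\sigma^3$. Require each to be orthogonal to $\mathcal L_t$, $\mathbf 1_N$, $y_{t-1}$ and $y_{t-1}'$, and also to $\sigma$, $K_t\sigma$ and $K_t^T\sigma$ for each of the three vectors $\sigma$ already chosen. There are at most $5t+7\le m$ conditions.

The three vectors are orthonormal, and $\langle\sigma^i,K_t\sigma^j\rangle=0$ for $i\ne j$. Relabel them so that the numbers $E_i=\langle\sigma^i,K_t\sigma^i\rangle$ satisfy $E_1\le E_2\le E_3$. Choose $\phi\in[0,\pi/2]$ with $E_1\cos^2\phi+E_3\sin^2\phi=E_2$, and put

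$$s_t=\sigma^2,\qquad s_t'=\cos\phi\,\sigma^1+\sin\phi\,\sigma^3.$$

Then (8) holds.

By (6), each of $s_t,s_t'$ can be written as $d+h$, with both terms supported in $S$ and

$$d\ge0,\qquad\|d\|_1\le\sqrt2,\qquad\|h\|_\infty\le\sqrt2\,\eta,\qquad\|h\|^2\le2\eta.$$

Using this decomposition of $s_t$, put $y_t=y_{t-1}+c_th$. The first relation in (11) is preserved because $d\ge0$. Coordinates outside $S$ do not change, and those in $S$ have absolute value at most $(1+\sqrt2)\eta$. This gives the second relation. Since $s_t\perp y_{t-1}$,

$$|\langle y_{t-1},h\rangle|=|\langle y_{t-1},d\rangle|\le\sqrt2\,\eta.$$

Hence $\|y_t\|^2\le\|y_{t-1}\|^2+(2\sqrt2+2)\eta$, which gives the third. Define $y_t'$ from $s_t'$ in the same way. ∎

For $A\in\mathcal S_\kappa$, problem (2) has a unique solution $(x^*,w^*)$. Put $z^*=x^*-w^*$, so that $x^*$ and $w^*$ are the positive and negative parts of $z^*$. The Peaceman–Rachford map is

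$$\Phi(z)=R(|z|-q)-q.$$

It is scheme (1) with $C=0$, $t_k=0$, $J=M=I$ and $\gamma_k=2$, taking the normal cone of the orthant as the first operator.

**Theorem 4.1** *Let $\kappa>1$, $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $k\ge0$.*

*(i) For every $A\in\mathcal S_\kappa$ and every $q$, the vector $\Phi^k(0)$ is computed with $k$ queries and satisfies $\|\Phi^k(0)-z^*\|\le\rho^k\|z^*\|$.*

*(ii) Let $0<\varepsilon<1$, $q=e_2-e_1$ and*

$$n\ge(1600/\varepsilon)^2\,\kappa\,\ln^2(4/\varepsilon).$$

*For every deterministic $k$-query method there is $A\in\mathcal S_\kappa$ on which its output $\xi\in\mathbb R^n$ satisfies both*

$$\|\xi-x^*\|\ge(\rho^{k+1}-\varepsilon)\|x^*\|,\qquad\|\xi-z^*\|\ge(\rho^{k+1}-\varepsilon)\|z^*\|.\tag{12}$$

*Proof* (i) This is the known contraction estimate; compare Giselsson and Boyd (2017). By (4), $\Phi(z^*)=z^*$. The map $\Phi$ is $\rho$-Lipschitz, and evaluating it takes one query with $J=I$.

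(ii) Put $T=\lceil\frac12\sqrt\kappa\ln(4/\varepsilon)\rceil$. Since $\rho\le e^{-2/\sqrt\kappa}$ and $T\le\sqrt\kappa\ln(4/\varepsilon)$, we have

$$\rho^T\le\varepsilon/4,\qquad\sqrt n\ge1600\,T/\varepsilon.\tag{13}$$

We may assume $\rho^{k+1}>\varepsilon$, and then $k<T$.

Extend the method so that, after computing $\xi$, it repeats the query $(J,b)=(I,\xi)$. Then $\xi\in\mathcal L_t$ for all $t>k$. Put

$$s_0=e_1,\qquad s_0'=e_2,\qquad f_0=(e_1+e_2)/\sqrt2,\qquad g_0=(e_1-e_2)/\sqrt2.$$

Run Algorithm 3.1 using Lemma 4.1 with $N=\{3,\dots,n\}$ and $c_t=\rho^t$. Let $A$ have reflection $R=R_T$. By Lemma 3.1, the method outputs $\xi$ on this matrix.

Define

$$\hat x=\sum_{t=0}^T\rho^ts_t,\qquad\hat w=\sum_{t=0}^T\rho^ts_t',\qquad Z=(1-\rho^2)^{-1/2}\ge\tfrac12\kappa^{1/4}.$$

The matrix $R$ vanishes on $g_0$, $f_T$ and $\mathbf 1_N$, and $q=-\sqrt2g_0$. Therefore

$$R(\hat x+\hat w-q)=\sqrt2\sum_{t=1}^T\rho^tg_t=\hat x-(\hat w-q).$$

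By (4), $\hat w=A\hat x+q$ and $A\mathbf 1_N=\mathbf 1_N$.

It follows from (10) that $\tilde x=\hat x+\nu\mathbf 1_N$ and $\tilde w=\hat w+\nu\mathbf 1_N$ are nonnegative. They also satisfy $\tilde w=A\tilde x+q$. Since $\hat x$, $\hat w$ and $\mathbf 1_N$ are mutually orthogonal,

$$\kappa^{-1/2}\max\{\|\tilde x-x^*\|^2,\|\tilde w-w^*\|^2\}\le\langle\tilde x-x^*,\tilde w-w^*\rangle\le\langle\tilde x,\tilde w\rangle\le\nu^2n.$$

Together with (13), this yields

$$\max\{\|\hat x-x^*\|,\|\hat w-w^*\|\}\le(1+\kappa^{1/4})\,\nu\sqrt n\le\frac{400ZT}{\sqrt n}\le\frac{\varepsilon Z}4.\tag{14}$$

Let $(\zeta,\hat\zeta,Y)$ be either $(x^*,\hat x,Z)$ or $(z^*,\hat x-\hat w,\sqrt2Z)$. In both cases $\|\hat\zeta\|\le Y$, and (14) gives $\|\hat\zeta-\zeta\|\le3\varepsilon Y/8$. As $\xi$ is orthogonal to $s_t,s_t'$ for $t>k$,

$$\|\xi-\hat\zeta\|\ge Y(\rho^{2k+2}-\rho^{2T+2})^{1/2}\ge Y(\rho^{k+1}-\varepsilon/4).$$

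Consequently

$$\|\xi-\zeta\|\ge Y(\rho^{k+1}-5\varepsilon/8)\ge(\rho^{k+1}-\varepsilon)(1+3\varepsilon/8)Y\ge(\rho^{k+1}-\varepsilon)\|\zeta\|.$$

This proves (12). ∎

**Corollary 4.1** *There are absolute constants $c,c'>0$ such that the following hold for $n\ge2$ and $q=e_2-e_1$.*

*(i) If a deterministic $k$-query method finds $x^*$ with relative error at most $1/2$ for all $A\in\mathcal S_\kappa$, then $k+1\ge c\min\{\sqrt\kappa,\sqrt n\}$. The same holds for $z^*$.*

*(ii) If $n\ge c'(k+1)^2$, then for every deterministic $k$-query method there is a symmetric positive definite $A$ on which its output satisfies*

$$\|\xi-\Phi(\xi)\|\ge\frac{\|z^*\|}{4(k+2)}.$$

*Proof* (i) Put $\kappa'=\min\{\kappa,\,n/(12800\ln32)^2\}$. It suffices to show that $k+1\ge\frac3{16}\sqrt{\kappa'}$, which is trivial if $\kappa'\le1$. Otherwise apply Theorem 4.1 to $\mathcal S_{\kappa'}\subseteq\mathcal S_\kappa$ with $\varepsilon=1/8$. Since $q_1<0$, both $x^*$ and $z^*$ are nonzero, and we obtain

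$$5/8\ge\rho^{k+1}\ge1-2(k+1)/\sqrt{\kappa'}.$$

(ii) Take $\sqrt\kappa=2k+3$ and $\varepsilon=1/9$. Then $1-\rho=1/(k+2)$ and $\rho^{k+1}-\varepsilon\ge e^{-1}-1/9>1/4$. Now use $\|\xi-\Phi(\xi)\|\ge(1-\rho)\|\xi-z^*\|$. ∎

Halpern's iteration for $\Phi$, started at $0$, has residual at most $2\|z^*\|/(k+1)$ after $k$ steps (Lieder 2021). Thus matrix stepsizes cannot improve the dimension-free order $1/k$ either.

We turn to linear programming. Call a vector *well positive* if its entries have mean $1$ and are all at least $1/2$. A subspace and its orthogonal complement cannot both contain such a vector.

**Theorem 4.2** *Let $n\ge2$. Suppose that one of $V$ and $V^\perp$ contains a well positive vector, and consider the problem of deciding which one by queries to $N_V$.*

*(i) Every correct deterministic method needs more than $\sqrt n/300$ queries in the worst case, even if $\dim V=\lfloor n/2\rfloor$ is known.*

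*(ii) There is a deterministic method that uses $\lceil4\sqrt n\rceil$ queries, all with diagonal $J$.*

*Proof* (i) Both cases occur, so at least one query is needed. Consider a $k$-query method with $1\le k\le\sqrt n/300$, padded to make exactly $k$ queries. Run Algorithm 3.1 with $T=k$ and $f_0=\mathbf 1/\sqrt n$, using Lemma 4.1 with $N=\{1,\dots,n\}$ and $c_t=1$.

By (9) and (10), the vectors $\sqrt n\,\pi\in V_1$ and $\sqrt n\,\pi'\in V_0^\perp$ have mean $1$, and their entries are at least

$$1-100\sqrt2\,k/\sqrt n>1/2.$$

So $V_0$ and $V_1$ require different decisions, although the method receives the same answers on both.

It remains to fix the dimension. Let $U$ be the orthogonal complement of all the $f_t$, $g_t$ and $u_t$. Its dimension is at least $n-3k-1$. Enlarge $V_0$ and $V_1$ by subspaces of $U$ until both have dimension $\lfloor n/2\rfloor$. This preserves (9) and, by Lemma 3.1, all the answers.

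(ii) We use a standard short-step homogeneous interior-point method; compare Kojima et al. (1989) and Ye et al. (1994). Starting from $x=y=\mathbf 1$ and $\mu=1$, it maintains $x,y>0$ with

$$x\in\mu\mathbf 1+V,\quad y\in\mu\mathbf 1+V^\perp,\quad\langle\mathbf 1,x+y\rangle=(1+\mu)n,\quad\|x\circ y-\mu\mathbf 1\|\le0.4\mu.\tag{15}$$

The two inclusions alone imply

$$\langle x,y\rangle=\mu\langle\mathbf 1,x+y\rangle-\mu^2n,\tag{16}$$

so (15) gives $\langle x,y\rangle=\mu n$.

Put $\theta=0.3/\sqrt n$ and $\mu^+=(1-\theta)\mu$. One query with $J=\operatorname{diag}(y_i/x_i)$ solves

$$\Delta x\in-\theta\mu\mathbf 1+V,\qquad\Delta y\in-\theta\mu\mathbf 1+V^\perp,\qquad y\circ\Delta x+x\circ\Delta y=\mu^+\mathbf 1-x\circ y.$$

The points $x^+=x+\Delta x$ and $y^+=y+\Delta y$ satisfy the inclusions in (15) with $\mu^+$, and $x^+\circ y^+=\mu^+\mathbf 1+\Delta x\circ\Delta y$.

Let $\delta=\langle\mathbf 1,\Delta x+\Delta y\rangle+\theta\mu n$. Orthogonality of $V$ and $V^\perp$ gives $\langle\Delta x,\Delta y\rangle=-\theta\mu\delta$, so $\langle x^+,y^+\rangle=\mu^+n-\theta\mu\delta$. On the other hand, (16) gives $\langle x^+,y^+\rangle=\mu^+n+\mu^+\delta$. Hence $\delta=0$, and the equality in (15) is preserved.

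The vectors $J^{1/2}\Delta x$ and $J^{-1/2}\Delta y$ are therefore orthogonal. Since also $x\circ y-\mu\mathbf 1\perp\mathbf 1$,

$$\|\Delta x\circ\Delta y\|\le\tfrac12\|J^{1/2}\Delta x+J^{-1/2}\Delta y\|^2\le\frac{\|\mu^+\mathbf 1-x\circ y\|^2}{1.2\mu}\le\frac{0.16+0.09}{1.2}\,\mu\le0.4\mu^+.$$

For $0\le\alpha\le1$ it follows that

$$(x+\alpha\Delta x)\circ(y+\alpha\Delta y)\ge(1-\alpha)\,x\circ y+0.6\,\alpha\mu^+\mathbf 1>0.$$

By continuity $x^+,y^+>0$, and (15) holds again.

After $\lceil4\sqrt n\rceil$ steps, $\mu\le e^{-1.2}<1/3$. If $d\in V$ is well positive, then $\langle\mathbf 1,y\rangle\le2\langle d,y\rangle=2\mu n$. Hence

$$\langle\mathbf 1,x\rangle\ge(1-\mu)n>\langle\mathbf 1,y\rangle.$$

In the other case the inequality is reversed. Comparing the two sums decides the problem. ∎

## 5 Comparisons with existing results

**Oracle lower bounds.** Bounds of order $\sqrt\kappa\log(1/\varepsilon)$ or $1/\varepsilon$ are known for gradients and matrix products (Nemirovski and Yudin 1983; Ouyang and Xu 2021), for proximal maps with scalar stepsizes (Woodworth and Srebro 2016), and for evaluations of one fixed nonexpansive or contractive map (Park and Ryu 2022). The chain (7) follows the pattern of these works.

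Their oracles do not include matrix stepsizes, and the difference is substantial. When $B$ is a known monotone matrix, the single query $J=B$ solves $0=Ax+q+Bx$. A lower bound in our model must therefore exploit the nonlinearity of a constraint that the method knows completely. Condition (8) and Lemma 4.1 accomplish this.

**Interior-point methods.** The upper bound of order $\sqrt n$, times a logarithmic accuracy factor, goes back to Renegar (1988). Earlier lower bounds restrict the behaviour of the iterates. Todd and Ye (1996) obtain order $n^{1/3}$ for a class of long-step methods. Deza et al. (2008) obtain $\sqrt n$ up to logarithms for methods that follow the central path. Allamigeon et al. (2022) rule out strong polynomiality for self-concordant barrier methods.

Vladu (2025) proves a bound of order $n^{1/3}$, up to logarithms, for symmetric M-matrices, and recalls the question of whether the general upper bound can be tightened. Theorem 4.2 rules this out for deterministic methods that see the constraints only through linear solves, whatever barrier, weights or step rules they use. We know of no earlier lower bound of this kind.

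**Scope.** Our bounds count solves, with one right-hand side each. They are not lower bounds on running time for an explicitly given matrix. They do not cover preconditioners formed from the entries of $A$, or randomized estimates of leverage scores such as those used by Lee and Sidford (2014).

## 6 An application

We now consider $\ell_p$ regression over a subspace, that is, the inclusion

$$0\in N_V(x)+\partial\|\cdot\|_p(x-q),\qquad\operatorname{opt}(V):=\min_{x\in V}\|x-q\|_p.$$

Reweighted least-squares methods solve it by queries with diagonal $J$.

Two upper bounds are known, both building on Christiano et al. (2011). For $p\in\{1,\infty\}$, Ene and Vladu (2019) obtain any fixed approximation factor above $1$ with $O(n^{1/3})$ solves. For fixed $p\in(1,\infty)$, Adil et al. (2019) use $n^{|p-2|/(2p+|p-2|)}$ solves, up to polylogarithmic factors. We show that these exponents are optimal for deterministic methods.

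**Theorem 6.1** *Let $p\in[1,\infty]$, $\tau=|1/2-1/p|$, $\gamma\ge1$ and $k\ge1$. Put $q=e_1$ if $p\ge2$, and $q=\mathbf 1/\sqrt n$ if $p<2$. Suppose that a deterministic $k$-query method uses only diagonal $J$ and returns a number in $[\operatorname{opt}(V),\gamma\operatorname{opt}(V)]$ for every subspace $V$. Then*

$$160\,\gamma\,k^{1+\tau}\ge n^\tau.$$

*For fixed $\gamma$ this gives $k=\Omega(n^{\tau/(1+\tau)})$. The exponent equals $|p-2|/(2p+|p-2|)$, and it is $1/3$ for $p\in\{1,\infty\}$.*

*Proof* The inequality is immediate if $n<120k^2$. Otherwise put

$$\eta=40k/n\le1/3,\qquad\ell=\lfloor n/(8k)\rfloor\ge\max\{10k,\,n/(16k)\}.$$

Pad the method to exactly $k$ queries, and run Algorithm 3.1 with $T=k$ and $f_0=q$. Each $K_t$ is diagonal. In round $t$, sort the indices by the diagonal entries of $K_t$ and divide them into low, middle and high groups, each of size at least $n/4$. We construct a concentrated vector $\sigma_t$ and a flat vector $d_t$.

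For the concentrated vector, maintain an accumulated error $y$, initially zero, with $\|y\|^2\le3\eta(t-1)$ before round $t$. Let $S$ consist of the middle indices $j$ with $|y_j|\le\eta$, excluding the indices $i_1,\dots,i_{t-1}$ chosen earlier. Then

$$|S|\ge n/4-3k/\eta-k=7n/40-k,\qquad\eta(|S|-5k)\ge7k-6k\eta\ge5k.$$

Lemma 2.2 with $m=5k$ gives $\sigma_t=\lambda e_{i_t}+h$, orthogonal to $\mathcal L_t$ and $y$. Replace $y$ by $y+h$. Since $|\langle y,h\rangle|=\lambda|y_{i_t}|\le\eta$, its squared norm grows by at most $3\eta$.

For the flat vector, choose $\ell$ low indices that were not used for an earlier flat vector. This is possible because $2k\ell\le n/4$. Consider the polytope of vectors supported on these indices, orthogonal to $\mathcal L_t$, with entries in $[-1,1]$. A vertex has at least $\ell-5k\ge\ell/2$ entries equal to $\pm1$. Normalizing it gives a unit vector $d^-$ with

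$$\|d^-\|_\infty\le\sqrt{2/\ell}\le\sqrt{32k/n}.$$

Construct $d^+$ from the high group in the same way.

The ordering of the groups gives

$$\langle d^-,K_td^-\rangle\le\langle\sigma_t,K_t\sigma_t\rangle\le\langle d^+,K_td^+\rangle.$$

The three supports are disjoint. Hence some unit vector $d_t=\cos\phi\,d^-+\sin\phi\,d^+$ satisfies $\langle d_t,K_td_t\rangle=\langle\sigma_t,K_t\sigma_t\rangle$, and (8) holds for either ordering of $d_t,\sigma_t$. Take $(s_t,s_t')=(d_t,\sigma_t)$ if $p\ge2$, and $(s_t,s_t')=(\sigma_t,d_t)$ otherwise.

Define conjugate exponents by $1/p_-=1/2+\tau$ and $1/p_+=1/2-\tau$. The $d_t$ have disjoint supports, so

$$\sqrt2\,\Big\|\sum_td_t\Big\|_{p_+}\le8k^{1/2}n^{-\tau}.\tag{17}$$

The $i_t$ are distinct, and the final $y$ satisfies $\|y\|\le11k/\sqrt n$. Since $k\le n$,

$$\sqrt2\,\Big\|\sum_t\sigma_t\Big\|_{p_-}\le\sqrt2\,\big(k^{1/2+\tau}+n^\tau\|y\|\big)\le17k^{1/2+\tau}.\tag{18}$$

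By Lemma 3.2, the method returns the same number for $V_0$ and $V_1$. Let $p^*$ be conjugate to $p$. Since $\langle q,\pi'\rangle=1$, Hölder's inequality and (9) give

$$\frac1{\|\pi'\|_{p^*}}\le\operatorname{opt}(V_0)\le\gamma\operatorname{opt}(V_1)\le\gamma\|\pi-q\|_p.$$

If $p\ge2$, then (17) and (18) give $\|\pi-q\|_p\le8k^{1/2}n^{-\tau}$ and $\|\pi'\|_{p^*}\le18k^{1/2+\tau}$. If $p<2$, they give $\|\pi-q\|_p\le17k^{1/2+\tau}$ and $\|\pi'\|_{p^*}\le9k^{1/2}n^{-\tau}$. In both cases $1\le153\,\gamma k^{1+\tau}n^{-\tau}$. ∎

## 7 Conclusions

We have determined how much the matrix in a generalized resolvent can contribute to a deterministic method in the worst case. For symmetric positive definite complementarity problems in large dimension, adaptive metrics, inertia and relaxation together save at most one solve over scalar Peaceman–Rachford splitting. The same construction shows that the order $\sqrt n$ of interior-point methods, and the known exponents of reweighted least squares, are optimal in this model. The numerical constants have not been optimized.

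Two questions remain. Our hard operators depend on the method, so the complexity of randomized methods is not settled here. Also, Theorem 4.2 concerns a constant margin, and it leaves open whether the full interior-point bound $\sqrt n\log(1/\varepsilon)$ is necessary for a small margin $\varepsilon$.
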